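# Discrete Desynchronization in Constant Expected Time, Given Enough Slots per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discrete desynchronization, $N\ge3$ anonymous nodes divide a frame of $L$ slots using only firing signals. A node knows $L$ and the exact lengths of the two gaps next to its own firing. It has no other memory and does not know $N$. For $L\ge 2N$, the D³sync algorithm, like every rule that averages the two gaps, needs $\Omega(N)$ rounds in the worst case. This paper gives a randomized rule that uses the same information and, whenever $L\ge256N$, reaches an exactly fair schedule from every collision-free state in a constant expected number of rounds. Some condition on $L/N$ is necessary: for fixed $L/N\in(1,3)$, every rule that preserves fair schedules at all network sizes needs $\Omega(N)$ rounds. The upper bound also holds when the slot boundaries of the nodes are not aligned, with shares that differ by less than two slots. The constant we prove is $10^6$ and has not been optimized.

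**Index Terms.** Pulse coupled oscillators, desynchronization, quantized consensus, self-stabilization.

## I. Introduction

A network without infrastructure can obtain a Time Division Multiple Access (TDMA) schedule by exchanging control messages, or it can let the schedule emerge from the timing of simple pulses. The second approach is called desynchronization. In DESYNC [2], [3], each node moves its firing toward the midpoint of the firings just before and after it. The nodes need no identifiers, listen to only two signals per frame, and never learn the size of the network.

The drawback is speed. The order estimate for DESYNC is $N^2\log(1/\epsilon)$ rounds for accuracy $\epsilon$ [3]. FAST-DESYNC [4] adds a momentum register and brings the sum of the squared errors below $\epsilon$ in $O(\sqrt{N/\epsilon})$ rounds. That bound is already of order $N$ when a typical share must be correct to a fixed percentage.

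Ashkiani and Scaglione [1] studied the slotted problem. Their D³sync algorithm rounds the DESYNC update with a random dither. They recast it as quantized consensus [5] on a ring with one rotating active edge, and bounded its expected convergence time by $O((L-N)^2N^3)$ rounds. They left counters with unmatched rise edges for later work.

Related problems have been studied in two other fields. In load balancing, a local algorithm balances a ring exactly, with a time bound at least linear in $N$ [6]. On general graphs, randomized rounding reaches constant discrepancy about as fast as continuous averaging [7]. For mobile sensors on an oriented ring, [8] obtains exact uniform spacing when the final spacing is known, and approximate spacing otherwise. We know of no earlier rule in the model of [1] whose worst-case convergence time is sublinear in $N$.

This paper asks whether slow convergence is forced by the limited information of the nodes. It is not. **For $L\ge256N$, a rule with the information of D³sync converges in $O(1)$ expected rounds** (Theorem 1). It also tolerates unmatched rise edges (Corollary 2). Conversely, linear time is needed if the rule averages, if the frame is too crowded, or if the active edge is drawn at random (Theorem 2).

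The rotation of the active edge, which complicates the analysis in [1], is what makes this possible. It can carry any number of slots around the whole ring in one round. Our rule uses it to collect the spare slots, count the nodes, and deal the slots back. The gaps are very uneven while this happens, and the constant is large. The result therefore concerns the complexity of the problem, and we do not propose the rule for small networks.

Three general ideas are borrowed. Memoryless robots can store data in their mutual distances [9]. Self-stabilizing systems can recover through a reset [10]. Our choice of a starting point on the ring is a weighted form of the cycle lemma [11].

Section II defines the model and the algorithm, and Section III analyzes its stages. Section IV gives the upper and lower bounds on the convergence time, and Section V concludes. The longer proofs are in the appendices.

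## II. The Collect-and-Deal Algorithm

We use the model of [1], with the slot as the unit of time. Let $q_i\ge1$ be the number of slots between the firings of nodes $i$ and $i-1$, with indices modulo $N\ge3$. When node $i-1$ fires, node $i$ adjusts its counter. This *interaction* replaces $(q_i,q_{i+1})$ by positive integers $(q_i',q_{i+1}')$ with the same sum. The next interaction acts on $(q_{i-1},q_i)$.

Since the gaps stay positive, firings never collide. A *round* consists of $N$ interactions. It lasts fewer than $2L$ slots, because the period of node $i$ is $L+q_i-q_i'$.

**Definition 1.** A *rule* gives the distribution of $(q_i',q_{i+1}')$ as a function of $q_i$, $q_{i+1}$ and $L$ alone. A *TDM state* is a state in which any two gaps differ by at most one. The *convergence time* $T$ is the number of the round in which a TDM state is first reached.

As in [1], both gaps are assumed to be known exactly. In that model $\sum_iq_i=L$. To cover unmatched rise edges, our upper bound assumes only

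$$L-N\le\sum_iq_i\le L,\qquad L\ge256N. \tag{1}$$

Subtract one from every gap and call the results *loads*. In the interaction on $(q_i,q_{i+1})$, put

$$a=q_{i+1}-1,\quad b=q_i-1,\quad a'=q_i'-1,\quad b'=q_{i+1}'-1 .$$

Then $a'$ is the $a$ of the next interaction. The load $b'$ is untouched until it becomes the $b$ of the interaction $n=N-1$ steps later.

The process is therefore equivalent to a *head*, with load $a$, that circles a ring of $n$ *cells*. At each step the head reads a cell $b$, writes $b'$ into it, and keeps $a'=S-b'$, where $S=a+b$. A *lap* is any block of $n$ consecutive interactions.

The load of the head is its only memory, and dealing slots changes that load. However, if the head gives $\delta$ slots to every cell, its residue modulo $\delta$ stays fixed. We therefore encode step sizes in disjoint residue classes.

For $a\ge4$ with $a\not\equiv2\pmod 4$, define the step $\sigma(a)$ as follows. If $a\equiv3\pmod4$, let $\sigma(a)=8$. Otherwise write $a=4y+\varepsilon$ with $\varepsilon\in\{0,1\}$. Let $Y$ be the least power of $2+\varepsilon$ that does not divide $y$, and set

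$$x=1+\big(\lfloor y/Y\rfloor \bmod Y\big),\qquad \sigma(a)=8xY^2 .$$

**Lemma 1.**

1. If $a'\ge4$ and $a'\equiv a \pmod{\sigma(a)/2}$, then $\sigma(a')=\sigma(a)$.
2. Every positive multiple of $8$ is a sum of at most twelve values of $\sigma$.

*Proof.* See Appendix A. ∎

For each value $\delta$ of $\sigma$, fix a residue class modulo $\delta/2$ on which $\sigma=\delta$. Write $[z]_\delta$ for the largest member of this class that is at most $z$.

For each integer $m\ge254$, let $v_0=216+(m\bmod8)$. Applying Lemma 1 to $m-v_0-8$, fix a decomposition

$$m-v_0=\delta_1+\dots+\delta_J,\qquad 8=\delta_1\le\dots\le\delta_J,\qquad 2\le J\le13, \tag{2}$$

into values of $\sigma$. Put $v_t=v_0+\delta_1+\dots+\delta_t$. These numbers depend only on $m$.

Let $A=\{0,1,\dots,7\}\cup\{8,16,24,\dots\}$. A *reset* is the move $a'=0$. The algorithm is given by Table I, with these conventions.

- All lines except Q require $|a-b|\ge2$.
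- All lines except Q and R require $a\ge14$.
- The *deposit lines* D1–D7 require $a>b$.
- A *bank line* B1–B5 is executed with probability $15/16$, and is otherwise replaced by a reset.
- The move is a reset if no line applies, or if the chosen action is undefined or violates $0\le a'\le S$.

The conditions of the lines are mutually exclusive.

**Table I. The Collect-and-Deal rule.**

| Line | Condition | Action |
|---|---|---|
| Q (quiet) | $\lvert a-b\rvert\le1$ | $a'=\min(a,b)$ |
| R | $a\le7$ | With probability $b/(4L)$, *start*: $b'\in\{9,\dots,12\}$ with $a'\equiv2 \pmod 4$. With probability $b/(4L)$, *launch*: $b'\in\{13,14\}$ with $a'$ odd. Otherwise, $a'=S\bmod8$. |
| C (collect) | $a\equiv2\pmod4$, $b\in A$ | $b'\in\{9,\dots,12\}$ with $b'\equiv b\pmod4$ |
| D1 | $b\in\{8,16\}$, $a$ odd | $b'=36$ |
| D2 | $b=36$ | $b'=52$ |
| D3 | $b=52$, $a$ even | $b'=68$ |
| D4 | $b\in\{52,68\}$, $a\equiv2j+1\pmod{16}$, $0\le j\le7$ | $b'=b+32+16j$ |
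| D5 | $b=84+16j$, $0\le j\le8$ | $b'=216+j$ |
| D6 | $17\le b\le32$, $a$ odd | $b'=33$ |
| D7 | $a\not\equiv2\pmod4$, $216\le b\le224+12\sigma(a)$ | $b'=b+\sigma(a)$ |
| B1 | $b\in\{13,14\}$, $a>b$ | largest $a'\le S/2$ with $a'\equiv2\pmod4$ and $8\nmid b'$ |
| B2 | $a\equiv2\pmod4$, $a<b$, $b\notin A$ | $a'=52+16\min(\hat r,\hat s)$, where $\hat s=\lfloor (b-a)/16\rfloor$ and $\hat r=(S+52\hat s)\bmod(\hat s+2)$ |
| B3 | $a=52<b$ | draw $j$ uniformly from $\{0,\dots,7\}$; $b'\in\{17,\dots,32\}$ with $a'\equiv2j+1\pmod{16}$ |
| B4 | $b=33<a$ | $a'=[S/2]_8$ |
| B5 | $52<a<b$, $a\not\equiv2\pmod4$ | described below |

In B5, let $\hat s=\lfloor(b-a)/\sigma(a)\rfloor$. If $\hat s=0$, take $a'=\lfloor S/2\rfloor$. Otherwise look for $m\ge254$ and $1\le t<J$ such that

$$\Big\lfloor \frac L{\hat s+2}\Big\rfloor-m\in\{1,2\},\qquad S-2m-\hat s\,(m-v_t)\in\{0,1\}. \tag{3}$$

There is at most one solution. Indeed, $m-v_t$ is a multiple of $8$, so the second condition fixes the parity of $m$. The first condition then fixes $m$, and the second fixes $t$. If a solution exists, take

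$$a'=\big[\max(S/2,\;m+\hat s\,\delta_{t+1})\big]_{\delta_{t+1}} .$$

In a successful run, line R first brings every cell into $A$. Line C then gathers almost all the load, and a reset stores it in one cell, the *bank*. Lines D1 and D2 equalize and count the other cells. Lines D3–D5 place the remainder of the division by $N$. Finally, D7 adds the steps in (2), one per lap.

## III. Analysis of the Equivalent Consensus Problem

**Lemma 2.** For every $N$, the set of TDM states is absorbing. If two consecutive laps contain only quiet moves, then the state is a TDM state.

*Proof.* In a TDM state all moves are quiet, and quiet moves only permute the loads. After one quiet lap the head holds the smallest of all the loads. A second quiet lap shows that every cell exceeds this minimum by at most one. ∎

For the rest of this section, assume (1). Let $W=\sum_iq_i-N$ be the total load, and write

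$$W=mN+r,\qquad0\le r<N,\qquad s=N-2 .$$

Then $W\ge L-2N\ge254N$, so $m\ge254$. Also $\lfloor L/N\rfloor-m\in\{1,2\}$.

An arbitrary initial state may imitate different stages of a successful run on different parts of the ring. Quiet moves may also shift the head from one residue class to another. Two features of the table limit how long this can last. Deposits always lower the head. Collect moves may raise it, but they write a value that forces a reset on the next visit.

**Lemma 3.** From any state, the expected number of laps until the state is a TDM state or has $a\le7$ is at most $416$.

*Proof.* See Appendix B. ∎

**Definition 2.** A state is *launched* if the head is odd, the cell just written holds $13$ or $14$, and each of the other $s$ cells holds $8$ or $16$. From then on, the cell just written is called the bank and the others are called *ordinary* cells.

The probabilities in line R are proportional to the load of the cell being read. Over a lap they add up to a constant, so they serve as a timer that needs no knowledge of $N$. They also favor starting points from which the head can complete a lap of collection without running out of load.

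**Lemma 4.** From any state with $a\le7$, a launched state is reached within four laps with probability at least $0.0115$.

*Proof.* See Appendix C. ∎

During the dealing, $N$ has to be recovered at each visit to the bank. The head leaves with about the same load as the bank and gives $\delta$ to each ordinary cell. On its return, the difference between the two loads reveals $s$. The steps in (2) are sorted so that half of the remaining load pays for every step but the last.

**Lemma 5.** From any launched state, a TDM state is reached within eighteen laps with probability at least $1/24$.

*Proof.* See Appendix D. ∎

## IV. Analysis of the Convergence Time

**Theorem 1.** Let $N\ge3$ and assume (1). From every initial state, the Collect-and-Deal rule satisfies

$$\mathrm E\{T\}<10^6,\qquad \Pr\{T>2\cdot10^6\,t\}\le2^{-t}\quad(t=1,2,\dots).$$

After time $T$ the network remains in TDM states.

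*Proof.* An attempt consists of waiting for the event of Lemma 3 and then running for $22$ more laps. Whatever the past, an attempt lasts at most $438$ laps in expectation. By Lemmas 2, 4 and 5, it ends in a TDM state with probability at least $0.0115/24$. The expected total is therefore at most $438\cdot24/0.0115<920{,}000$ laps, and a lap is shorter than a round.

The tail bound follows from Markov's inequality and the Markov property. The last statement is Lemma 2. ∎

A small change retains the almost sure convergence of D³sync in crowded frames.

**Corollary 1.** At every non-quiet interaction, override Table I with probability $10^{-7}/L$ by the move $a'=\lfloor S/2\rfloor$. The resulting rule converges almost surely for all $3\le N\le L$. Under (1) it satisfies $\mathrm E\{T\}<5\cdot10^6$.

*Proof.* The new move strictly decreases the sum of the squared loads. By Lemma 2, a run that always uses it reaches a TDM state. Such a run has positive probability from each of the finitely many states, which proves the first claim.

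Under (1), the probability of an override within $2\cdot10^6$ rounds is below $0.001$. Each block of that length therefore ends in a TDM state with probability at least $0.499$. ∎

Now suppose that the counters run at the same rate but their rise edges have arbitrary offsets. The gaps $g_i$ are then real numbers. Let the nodes apply the rule to $q_i=\lfloor g_i\rfloor$, the number of whole slots in each gap.

**Corollary 2.** Let $N\ge3$ and $L\ge256N$, and let every initial gap be at least one slot. For arbitrary offsets, after fewer than $10^6$ rounds in expectation, any two gaps differ by less than two slots, and they do so from then on.

*Proof.* Nodes move by whole slots, so the fractional parts of the $g_i$ never change. The $q_i$ therefore follow the process of Section II, and their sum lies in $(L-N,L]$. Theorem 1 applies. ∎

This also covers the continuous problem of [2]–[4], when both gaps are known exactly. For a frame of unit length, choose any $L\ge\max(256N,2/\epsilon)$, which requires only an upper bound on $N$. If the initial firings are at least $1/L$ apart, all gaps come within $\epsilon$ of $1/N$ in an expected time bounded independently of $N$ and $\epsilon$.

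We turn to lower bounds, with $\sum_iq_i=L$. Call a rule *averaging* if both new gaps always lie between the two old ones. This includes D³sync for every value of its parameter, and the updates of [5]. Call a rule *admissible* if the set of TDM states is absorbing for every $3\le N\le L$. D³sync and both of our rules are admissible.

**Theorem 2.** In each of the following cases, some initial state satisfies the stated bound.

1. If the rule is averaging and $L\ge2N$, then $T\ge\lfloor N/3\rfloor/6$.
2. If the rule is admissible, $L\ge10$ and $N\le L\le3N$, then
$$T\ge\frac14\Big\lfloor\frac{\min(L-N,\;3N-L)}2\Big\rfloor .$$
3. If the rule is admissible, $L/N\ge2$ is an integer, and each active edge is instead drawn independently and uniformly, then $\mathrm E\{T\}\ge(\lfloor N/2\rfloor-1)/4$.

*Proof.* See Appendix E. ∎

## V. Conclusion

With at least $256$ slots per node, memoryless nodes that observe two gaps can reach an exactly fair schedule in a constant expected number of rounds. With a fixed ratio $L/N$ strictly between one and three, every admissible rule needs linear time. The location of the transition between $3$ and $256$ remains open. We also do not know whether a deterministic rule can achieve constant time.

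## Appendix A. Proof of Lemma 1

Statement 1 is clear when $a\equiv3\pmod4$. Otherwise $a'\equiv a\pmod{4xY^2}$ gives $a'=4y'+\varepsilon$ with $y'\equiv y\pmod{Y^2}$. Hence $y'$ yields the same $Y$ and $x$.

For statement 2, let

$$D=\{xY^2:\ Y\ge1\text{ a power of }2\text{ or of }3,\ 1\le x\le Y\}.$$

The values of $\sigma$ are exactly the elements of $8D$. The case $Y=1$ comes from $a\equiv3\pmod4$, and the others come from $y=Y/(2+\varepsilon)+(x-1)Y$. It remains to write each integer $U\ge1$ as a sum of at most twelve elements of $D$.

Let $Y$ be the largest power of $3$ with $Y^3\le U$, and let $g$ be the largest power of $2$ with $g\le Y$. Then $U^{1/3}<6g$. Since $Y$ is odd, some $x\in[1,g]$ satisfies $xY^2\equiv U\pmod g$. Thus $xY^2\in D$, and $U_0=U-xY^2$ is a nonnegative multiple of $g$.

Given a positive multiple $U_i$ of $g$, let $Z$ be the least power of $2$ with $Z^3\ge U_i$. Put $U_{i+1}=U_i\bmod Z^2$. Then:

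- $U_i-U_{i+1}\in D\cup\{0\}$, because $\lfloor U_i/Z^2\rfloor\le Z$.
- $U_{i+1}$ is a multiple of $g$, because one of $g$ and $Z^2$ divides the other.
- $U_{i+1}<Z^2<4U_i^{2/3}$.

If $U_i=0$, put $U_{i+1}=0$. After three steps,

$$U_3\le4^{19/9}U^{8/27}<19\,U^{1/3}<128g .$$

So $U_3$ is a sum of at most seven distinct powers of $2$. Every power of $2$ lies in $D$, except for $2=1+1$. In total we have used at most $1+3+8=12$ elements. ∎

## Appendix B. Proof of Lemma 3

We show that within $26$ laps the state becomes a TDM state, or $a\le7$, or a bank line is applied. A bank line produces a reset with probability at least $1/16$, so the bound $26\cdot16=416$ follows.

Suppose none of the three events occurs in $26$ laps. In particular, there is no reset.

*The head is at least $14$ throughout the first $25$ laps.* Suppose $8\le a\le13$ at some point. Quiet moves do not raise the head, and some cell is at least $15$ because $W\ge254N$. So a non-quiet pair with $8\le a\le13$ occurs within one lap. No line covers this pair, and it causes a reset.

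*There is no collect move in the first $24$ laps.* Such a move writes a value in $\{9,\dots,12\}$. One lap later this value is read by a head $a\ge14$. Again no line applies, and there is a reset.

The first $24$ laps therefore consist of quiet moves and deposits. In these moves the head never increases and no cell decreases. Each deposit lowers the head by at least one.

*Some move in the first $20$ laps is quiet.* Otherwise all these moves are deposits. By Table I, a cell that receives five deposits in succession holds at least $216$. The longest route to that range is

$$8\text{ or }16\to36\to52\to68\to100+16j\to217+j ,$$

and the value $33$ admits no deposit. Hence laps $6$ to $20$ use only D7. By Lemma 1, the step is the same number $\delta\ge8$ throughout them. After lap $19$ every cell holds at least $216+14\delta>224+12\delta$. So D7 cannot apply in lap $20$, a contradiction.

Take such a quiet move, and let $X$ denote the load of its cell from then on. Just after the move, $X-a\ge0$. Consider the next four laps, each of which ends with a visit to this cell. They lie within the first $24$ laps.

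During these four laps $X-a$ never decreases, and it increases at every deposit. A visit to this cell cannot be a deposit, since deposits require $a>X$. The fourth visit is therefore quiet, which gives $X-a\le1$.

So the four laps contain at most one deposit. Either the first two or the last two are entirely quiet. By Lemma 2 the state is a TDM state, a contradiction. ∎

## Appendix C. Proof of Lemma 4

Call the start and launch options of line R *exceptional*. Without them, the head stays at most $7$. It then writes only multiples of $8$ or, in a quiet move, values at most $8$. All these values lie in $A$.

The loads read during one lap sum to at most $L$. Any lap, or initial part of a lap, that begins with $a\le7$ is therefore free of exceptional moves with probability at least $1/2$. We require this of the first lap. Afterwards $a\le7$, and the cells $b_1,\dots,b_n$, listed in reading order, all lie in $A$.

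*Good starting points.* Put $y_i=b_i-33$ and extend this sequence periodically. Then

$$\sum_{i=1}^ny_i\ge W-7-33n\ge L-35N\ge0.86L .$$

Hence $\mu_j=\min_{t\ge0}\sum_{i=j}^{j+t-1}y_i$ is finite and nonpositive. Call $j$ *good* if $\mu_j=0$, and *bad* otherwise.

We have $\mu_j=\min(0,y_j+\mu_{j+1})$. So $\mu_j-\mu_{j+1}$ equals $y_j$ for bad $j$, and is nonnegative for good $j$. These differences sum to zero over a period. It follows that $\sum_{j\text{ bad}}y_j\le0$, and therefore

$$\sum_{j\text{ good}}b_j\ge0.86L .$$

A good cell holds at least $33$, so line R applies there when $a\le7$. The probability that the first exceptional move of the second lap is a start at a good cell is thus at least

$$\frac12\cdot\frac{0.86L}{4L}>0.1 .$$

Suppose this happens, at cell $j$.

*Collection.* The cells $1,\dots,j-1$ have been rewritten in this lap, but they still lie in $A$. For each $i<j$, the sum of cells $1,\dots,i$ has fallen by at most $7$, because the head stayed in $[0,7]$. Since $j$ is good, the $t$ cells beginning at $j$ hold at least $33t-7$ in total, for every $1\le t\le n$.

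The start move and each collect move write at most $12$. By induction, after $t$ such moves,

$$a\ge21t-7\ge14,\qquad a\equiv2\pmod4 .$$

Such a head differs by at least $2$ from every element of $A$. So line C does apply to each of the $s$ cells after $j$.

The head then returns to cell $j$, reads a value in $\{9,\dots,12\}$, and resets. The other cells now lie in $\{9,\dots,12\}$. Cell $j$ holds at least $W-12s\ge L-14N\ge0.945L$.

*Launch.* With probability at least $1-12s/(2L)\ge0.976$, none of the next $s$ moves is exceptional. Each of them then has $a\le7$ and $9\le b\le12$, so it uses line R and writes $8$ or $16$. At cell $j$, the launch option is taken with probability at least $0.945/4$. The state is then launched.

At most four laps have passed, and the total probability is at least

$$\tfrac12\cdot0.1\cdot0.976\cdot\tfrac{0.945}4>0.0115 .$$ ∎

## Appendix D. Proof of Lemma 5

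Each of the following laps visits the $s$ ordinary cells and then the bank. We follow the run in which no bank line is replaced by a reset and B3 draws $j=m\bmod8$. This run uses at most $4+J\le17$ bank lines, so its probability is at least $(15/16)^{17}/8>1/24$.

Put $r'=\min(r,s)$ and $e=r-r'\in\{0,1\}$. Recall that $W\ge254s+508$. Whenever the bank holds at most $33$ and the ordinary cells hold at most $224$, the head holds at least $475$. This verifies the size conditions in laps 1, 4 and 5.

*Lap 1.* Line D1 writes $36$ in every ordinary cell, and the head stays odd. At the bank, B1 applies with $S=W-36s$. Any eight consecutive integers include one that meets both congruence conditions of B1. So $0\le b'-a'\le15$, $a'\ge109s+246$ and $b'\notin A$.

*Lap 2.* The head stays above $246$ and congruent to $2$ modulo $4$. Line D2 adds $16$ to every ordinary cell. At the bank, $16s\le b-a\le16s+15$, so B2 finds $\hat s=s$. Since $S+52s=W$, it also finds $\hat r=r$. The head leaves with $52+16r'$, and the bank keeps more than $54$.

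*Lap 3.* Line D3 raises the first $r'$ ordinary cells to $68$. The head then equals $52$ and passes the remaining ordinary cells quietly. At the bank, B3 applies.

*Lap 4.* Line D4 preserves the head modulo $16$. It writes $84+16(j+1)$ in the first $r'$ ordinary cells and $84+16j$ in the others. At the bank, D6 writes $33$.

*Lap 5.* Line D5 writes $v_0+1$ in the first $r'$ ordinary cells and $v_0$ in the others. At the bank, B4 applies.

*Laps $5+t$, for $1\le t\le J$.* We prove the following by induction. Before lap $5+t$, the first $r'$ ordinary cells hold $v_{t-1}+1$ and the others hold $v_{t-1}$. The head and the bank therefore hold together

$$S_t=2m+e+s(m-v_{t-1}).$$

Moreover, the head holds

$$a_t=\big[\max(S_t/2,\;m+s\delta_t)\big]_{\delta_t}. \tag{4}$$

For $t<J$, the ordering in (2) gives $m-v_{t-1}\ge2\delta_t$, so the maximum in (4) is $S_t/2$. For $t=J$, it is $m+s\delta_J$. Since $J\ge2$ and $\delta_1=8$, line B4 establishes (4) for $t=1$.

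Fix $t$ and write $\delta=\delta_t$. By (4), $a_t>m+s\delta-\delta/2$. After fewer than $s$ payments of $\delta$, the head therefore exceeds $m$, and it satisfies $\sigma(a)=\delta$ by Lemma 1. Each ordinary cell that it reads satisfies $b\le m-7$ and

$$216\le b\le v_0+1+(t-1)\delta\le224+12\delta .$$

So D7 adds $\delta$ to every ordinary cell. The head returns to the bank with $a>m-\delta/2>52$, with $a\not\equiv2\pmod4$, and with $\sigma(a)=\delta$.

Suppose $t<J$. When the head left, the bank exceeded it by $S_t-2a_t\in[0,\delta-1]$. Now $s\delta\le b-a<(s+1)\delta$, so B5 finds $\hat s=s$. Also $S=2m+e+s(m-v_t)$. Thus the true $m$ and the current $t$ solve (3). The solution is unique, so B5 establishes (4) for $t+1$.

Suppose $t=J$. All ordinary cells now hold $m$ or $m+1$. We have $m-\delta/2<a\le m$ and $a+b=2m+e$. If $a=m$, the state is a TDM state. Otherwise $2\le b-a<\delta$. Then B5 finds $\hat s=0$ and produces the loads $m$ and $m+e$, which gives a TDM state.

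The run has taken $5+J\le18$ laps. ∎

## Appendix E. Proof of Theorem 2

The sum of the gaps on a fixed arc of the ring changes only at the two edges leaving the arc. Under the rotating schedule, each of these edges is active once per round.

*Statement 1.* Let $\ell=\lfloor L/N\rfloor\ge2$ and $h=\lfloor N/3\rfloor$. Give $h$ consecutive gaps the value $\ell+2$. Since $|L-\ell N-2h|\le N-h$, the other gaps can be chosen in $[\ell-1,\ell+1]$ so that the total is $L$.

An averaging rule keeps all gaps in $[\ell-1,\ell+2]$. The arc therefore loses at most six slots per round, and it must lose at least $h$.

*Statement 2.* We first show that an admissible rule maps any two gaps in $\{1,2,3\}$ to gaps in $\{1,2,3\}$. This is automatic if their sum is at most $4$. The remaining pairs are $(2,3)$, $(3,2)$ and $(3,3)$.

Since $L\ge10$, we can write $L=3u+2w$ with $u\ge2$ and $w\ge1$. A network of $u+w$ nodes then has a TDM state that contains all three pairs. Admissibility forces their images to lie in $\{2,3\}$. The rule does not depend on the number of nodes, so the same holds in our network.

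Now start with $x=\lfloor(L-N)/2\rfloor$ consecutive gaps equal to $3$ and $y=\lfloor(3N-L)/2\rfloor$ consecutive gaps equal to $1$. If $L-N$ is odd, add one gap equal to $2$. All gaps stay in $\{1,2,3\}$, so the sum on an arc changes by at most four per round. If $L\le2N$, the first arc must lose at least $x$ slots. If $L\ge2N$, the second arc must gain at least $y$.

*Statement 3.* Let $\ell=L/N$. Admissibility forces the pair $(\ell,\ell)$ to be fixed. Start with all gaps equal to $\ell$, except for one $\ell+1$ and one $\ell-1$ at distance $\lfloor N/2\rfloor$. This is a state of the type studied in [1, Appendix C].

Regard these two gaps as arcs of length one, and extend an arc by one gap whenever an edge leaving it is chosen. Until the arcs become adjacent, all gaps outside them equal $\ell$. The arcs also keep their surplus and deficit of one slot, so the state is not a TDM state.

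The arcs need at least $\lfloor N/2\rfloor-1$ extensions to become adjacent. Each extension takes $N/4$ interactions in expectation. ∎
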